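# Coverage of the de-sparsified Lasso for fixed design without a sparse solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed design with more variables than observations, every mean vector $f$ has many representations $\mathbf X\beta=f$. De-sparsified Lasso intervals are known to cover the sparse ones, when these exist. We ask whether they cover any representation when $f$ is arbitrary. For fixed realizations of a Gaussian design with $p/n\to\infty$, and a penalty slightly above the usual order, we determine the best coverage that one solution attains in all of its coordinates. With uncorrelated variables and nominal level 95%, its worst case over all $f$ and all noise levels tends to 93.4%. No intervals of at most the same length that are valid in the sparse linear model do better. Moderate correlation in the design restores the nominal level. If $f$ is far from sparse, every sparse solution has nominal average coverage but minimal coverage tending to zero.

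## 1 Introduction

If a fixed $n\times p$ design matrix $\mathbf X$ has rank $n$, the equation $\mathbf X\beta=f$ can be solved for every mean vector $f$. Bühlmann and van de Geer (2015) used this fact to interpret the de-sparsified Lasso (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014) under misspecification: its intervals cover each solution that is sparse enough. A nonlinear regression function need not have such a solution. In their simulations, some coordinates of the basis pursuit solution were covered poorly. They remarked that a different sparse solution might be covered well, and regarded this as computationally uncheckable.

Later work has weakened sparsity mainly by using the randomness of the design, with a population coefficient as the target (Bradic et al., 2019; Bellec and Zhang, 2022; Shah and Bühlmann, 2023; Liu et al., 2023). For fixed design, the coverage results for de-biased estimators that we know of require an approximately sparse solution (van de Geer, 2016) or a bound on its norm (Armstrong et al., 2020).

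We pose the question in its weakest form. Given an arbitrary $f\in\mathbb R^n$, is there *any* solution of $\mathbf X\beta=f$ such that each of its coordinates is covered with the nominal probability? The solutions form an affine space of dimension $p-n$, so one may expect a positive answer when $p\gg n$. It is negative in general, but only by a small and explicit amount (Theorem 2). This loss is shared by all procedures that are as precise as the de-sparsified Lasso (Theorem 3). The check that was considered infeasible can also be settled asymptotically: when the lack of fit is not negligible, no sparse solution is covered well in all coordinates (Proposition 1).

To our knowledge, these are the first coverage statements for exact solutions and the de-sparsified Lasso that assume nothing about the mean vector. They rest on a Gaussian expansion that holds for every $f$ (Theorem 1). Several ingredients are borrowed. Combining Lipschitz properties of penalized estimators with Gaussian concentration is familiar from Bellec and Tsybakov (2017) and Bellec and Zhang (2021, 2022). The geometry is that of almost Euclidean sections of $\ell_1^p$ (Figiel et al., 1977; Kashin, 1977), in the dual form known as Kashin's representation (Lyubarskii and Vershynin, 2010). That residual variances absorb nonlinearity is classical for $p<n$; see Buja et al. (2019).

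## 2 The de-sparsified Lasso and its best coverage

We observe
$$Y=f+\xi,\qquad \xi\sim\mathcal N_n(0,\sigma^2I),$$
with unknown $f\in\mathbb R^n$ and $\sigma>0$. The design $\mathbf X=(X_1,\dots,X_p)$ is fixed and $p>n$. We write $\mathbb P=\mathbb P_{f,\sigma}$ for the law of $Y$, $\|u\|_n=\|u\|_2/\sqrt n$ for $u\in\mathbb R^n$, and $N$ for a standard normal variable with distribution function $\Phi$.

The nodewise Lasso and its residuals are
$$\hat\gamma_j=\operatorname{argmin}_\gamma\big(\|X_j-\mathbf X_{-j}\gamma\|_n^2+\lambda_X\|\gamma\|_1\big),\qquad Z_j=X_j-\mathbf X_{-j}\hat\gamma_j .$$
Put $M_j=Z_j/(Z_j^TX_j)$ and $\tau_j=\|M_j\|_2$, and let $M$ be the $p\times n$ matrix with rows $M_j^T$.

Since the size of $f$ is unrestricted, the initial fit must adapt to scale. We use the square root, or scaled, Lasso (Belloni et al., 2011; Sun and Zhang, 2012), as did Zhang and Zhang (2014):
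$$\hat\beta=\operatorname{argmin}_\beta\big(\|Y-\mathbf X\beta\|_n+\lambda\|\beta\|_1\big),\qquad \lambda=D\sqrt{\log(p)/n}.$$
Let $\hat\sigma=\|Y-\mathbf X\hat\beta\|_n$, and let $\hat s=\|\hat\beta\|_0$ be the number of selected variables. The de-sparsified Lasso and its usual intervals are
$$\hat b=\hat\beta+M(Y-\mathbf X\hat\beta),\qquad \mathrm{CI}_j=[\hat b_j-z\hat\sigma\tau_j,\ \hat b_j+z\hat\sigma\tau_j].$$
The critical value $z\ge3/2$ is fixed, and $1-\alpha=2\Phi(z)-1$ is the nominal level. Our object is the *best coverage*
$$\operatorname{cov}(f,\sigma)=\sup_{\beta:\ \mathbf X\beta=f}\ \min_{1\le j\le p}\ \mathbb P_{f,\sigma}[\beta_j\in\mathrm{CI}_j].$$
The probabilities are marginal, but one non-random solution must serve for all $j$.

Limits are taken as $n\to\infty$. The quantities $p$, $D$, $f$ and $\sigma$ may depend on $n$.

## 3 An expansion for arbitrary mean vectors

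**Assumptions.** For a constant $L\ge1$:

**(A1)** We have $D\ge L$ and $\lambda\le1$. With $m=\lfloor L^2/\lambda^2\rfloor$,
$$\|v\|_2/L\le\|\mathbf Xv\|_n\le L\|v\|_2\quad\text{whenever }\|v\|_0\le2m.$$

**(A2)** For all $j$, $\ \max_{k\ne j}|Z_j^TX_k|\le L\|Z_j\|_2\sqrt{\log p}$.

Neither condition involves $f$ or $\sigma$. Both are verified for Gaussian designs in Lemma 3.

We call a number $\eta\ge\sqrt{\log(p)/n}$ *admissible* for $(f,\sigma)$ if
$$\mathbb P_{f,\sigma}[\hat s>\eta^2n/\log p]\le\eta .$$
By Lemma 1 we always have $\hat s\le m$, so $\eta=L/D$ is admissible for every $(f,\sigma)$. Hence $\eta\to0$ is possible uniformly in $(f,\sigma)$ if $D\to\infty$, however slowly. For constant $D$, it is possible whenever $\hat s=o_P(n/\log p)$.

Given an admissible $\eta$, let $\bar\sigma=\exp(\mathbb E\log\hat\sigma)$ and
$$G=\{\hat s\le\eta^2n/\log p,\ \ |\log(\hat\sigma/\bar\sigma)|\le1\}.$$
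We define the non-random quantities
$$\bar\beta=\mathbb E[\hat\beta\mid G],\qquad r=f-\mathbf X\bar\beta,\qquad \bar b=\bar\beta+Mr,\qquad \rho=\|r\|_n,\qquad \omega^2=\sigma^2+\rho^2 .$$
Thus $r$ is the part of $f$ which the Lasso leaves unexplained on average. We call $\rho$ the *lack of fit*.

**Theorem 1.** *Assume (A1) and (A2). There are constants $C<\infty$ and $\eta_0>0$, depending only on $L$, with the following property. For all $f\in\mathbb R^n$, $\sigma>0$ and admissible $\eta\le\eta_0$,*
$$\hat b_j=\bar b_j+M_j^T\xi+\omega\tau_j\Delta_j\quad(j=1,\dots,p),\qquad \hat\sigma=\omega(1+\Delta_0),$$
*where $\mathbb P[G^c]\le C\eta$ and $\max_{0\le j\le p}\mathbb E[\Delta_j^2\mid G]\le C\eta^2$.*

All proofs are collected in Section 7. The Gaussian term has standard deviation $\sigma\tau_j$, whereas the reported standard error is close to $\omega\tau_j$. The intervals are therefore conservative for $\bar b$. However, $\bar b$ is in general not a solution of $\mathbf X\beta=f$.

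**Remark 1.** Let $\eta\to0$. Suppose that some non-random $\beta^0$, not necessarily a solution, satisfies $\|\hat\beta-\beta^0\|_1=o_P(\sigma/\sqrt{\log p})$, and put $g=f-\mathbf X\beta^0$. By (A2), $\hat b_j=\beta_j^0+M_j^T(g+\xi)+o_P(\sigma\tau_j)$. Comparison with Theorem 1 and with (6) below gives
$$\bar b_j=\beta^0_j+M_j^Tg+o(\omega\tau_j),\qquad \|r-g\|_n=o(\omega).$$
The case $g=0$ is the setting of Theorem 2 in Bühlmann and van de Geer (2015), and there $\rho=o(\sigma)$.

## 4 Fixed realizations of a Gaussian design

**Assumptions.**

**(B1)** The rows of $\mathbf X$ are realizations of i.i.d. $\mathcal N_p(0,\Sigma)$ vectors. We have $\Sigma_{jj}=1$, the eigenvalues of $\Sigma$ lie in $[1/K,K]$ for a constant $K$, and $p/n\to\infty$.

**(B2)** We have $\lambda_X=D_X\sqrt{\log(p)/n}$ and $D\ge D_0$, where $D_X=D_X(K)$ and $D_0=D_0(K,D_X)$ are sufficiently large constants. The columns $\Theta_j$ of $\Theta=\Sigma^{-1}$ have at most $s_X$ non-zero entries, and $Ds_X\log p=o(\sqrt n)$.

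Apart from the factor $D$, the last requirement is the usual sparsity condition on the design.

The statements below hold for all design matrices in a set of probability tending to one. This set does not depend on $(f,\sigma)$, so $f$ may depend on $\mathbf X$ in any way. Coverage probabilities refer to the noise only.

Define
$$\kappa=\frac{\sqrt{\pi/2}}{p^{-1}\sum_{j=1}^p\sqrt{\Theta_{jj}}},\qquad H(t)=\mathbb P\big[|N+\kappa t|\le z\sqrt{1+t^2}\big],\qquad c(z,\kappa)=\min_{t\ge0}H(t).$$
The numbers $\Theta_{jj}\ge1$ are the variance inflation factors. Hence $\kappa\le\sqrt{\pi/2}$, with equality for $\Sigma=I$. The minimum exists because $z>\kappa$ implies $H(t)\to1$ as $t\to\infty$.

**Theorem 2.** *Assume (B1) and (B2). The following holds with a constant $C$ depending only on $K$, $D_X$ and $z$. The $o(\cdot)$ terms are uniform in $f$, $\sigma$, $j$ and admissible $\eta\le\eta_0$.*

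1. *For all $f\in\mathbb R^n$ and $\sigma>0$,*
$$|\operatorname{cov}(f,\sigma)-H(\rho/\sigma)|\le C\eta^{2/3}+o(1).$$

2. *There is a solution $\beta^*$ of $\mathbf X\beta=f$ such that, with $\operatorname{sign}(0)=1$,*
$$\beta_j^*=\bar b_j-\kappa\rho\tau_j\operatorname{sign}(X_j^Tr)+o(\omega\tau_j),$$
*and $|\mathbb P[\beta_j^*\in\mathrm{CI}_j]-H(\rho/\sigma)|\le C\eta^{2/3}+o(1)$ for every $j$.*

3. *The worst case satisfies*
$$c(z,\kappa)-CD^{-2/3}-o(1)\ \le\ \inf_{f\in\mathbb R^n,\ \sigma>0}\operatorname{cov}(f,\sigma)\ \le\ c(z,\kappa)+o(1).$$
*In particular, it equals $c(z,\kappa)+o(1)$ if $D\to\infty$.*

The mechanism is as follows. De-sparsifying overshoots, in the sense that $\mathbf X\bar b-f$ is close to $(p/n)r$. Moving each coordinate by at most $x\tau_j$ moves $\mathbf X\bar b$ within a set that is almost a $\|\cdot\|_n$-ball of radius $xp/(n\kappa)$. The factors $p/n$ cancel, and a solution is first reached at $x=\kappa\rho$. Lack of fit thus forces a bias $\kappa\rho\tau_j$, and it also widens the intervals by the factor $\omega/\sigma$. The function $H$ records the net effect.

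If a sparse solution $\beta^0$ as in Remark 1 exists, then $\beta_j^*=\beta_j^0+o(\sigma\tau_j)$ for all $j$, and the coverage tends to $H(0)=1-\alpha$. In general the outcome depends on $\kappa$.

**Corollary 1.** *Let $z\ge\sqrt3$. The worst case $c(z,\kappa)$ in Theorem 2 equals $1-\alpha$ if and only if $\kappa\le1$, that is, if and only if*
$$p^{-1}\sum_{j=1}^p\sqrt{\Theta_{jj}}\ge\sqrt{\pi/2}.$$

For $\Sigma_{jk}=a^{|j-k|}$ and large $p$, this holds when $a^2>(\pi-2)/(\pi+2)$, for instance when $|a|\ge0.48$. The function $H$ with $\kappa=1$ also arises in the study of intentionally biased estimators by Kaplan and Liu (2025). They identified numerically the level 91.7%, which corresponds to $z=\sqrt3$.

### 4.1 Sparse solutions

We now consider vectors that are sparse in a very weak sense:
$$\#\{j:\ |\beta_j|>\delta\sigma/\sqrt n\}=o(p)\quad\text{for every }\delta>0.\tag{1}$$
This holds for the basis pursuit solution, which has at most $n$ non-zero entries. It also holds whenever $\|\beta\|_1=O(\sigma\sqrt n)$ or $\|\beta\|_2=O(\sigma)$.

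**Proposition 1.** *Assume (B1), (B2), $\eta\to0$ and $\rho/\sigma\to t\in[0,\infty)$. Let $\beta$ be non-random and satisfy (1). Then the empirical distribution of the $p$ numbers $\mathbb P[\beta_j\in\mathrm{CI}_j]$ converges weakly to the law of $Q_t(N)$, where*
$$Q_t(x)=\Phi\big(z\sqrt{1+t^2}-tx\big)-\Phi\big(-z\sqrt{1+t^2}-tx\big).$$
*The average coverage tends to $1-\alpha$ for every $t$. If $t>0$, a non-vanishing fraction of the coordinates has coverage below any given positive number.*

Good average coverage in a simulation therefore does not show that the intended solution is covered. When $t>0$, the well covered solution $\beta^*$ is necessarily dense.

Other intervals can cover a sparse solution for all $f$, but only by giving up the length $n^{-1/2}$. From now on, $I_1,\dots,I_p$ are arbitrary closed intervals whose endpoints are measurable functions of $(\mathbf X,Y)$, and $|I_j|$ denotes length.

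**Proposition 2.** *Let $p/n\to\infty$ and $\max_j\|X_j\|_n\le1+o(1)$. Let $f\mapsto\beta(f)$ be a measurable choice of a solution with $\|\beta(f)\|_0\le n$ and $\beta_j(tX_j)=t$ for all $t$ and $j$. Suppose that $\mathbb P_{f,\sigma}[\beta_j(f)\in I_j]\ge1-\alpha$ for all $f$, $\sigma$ and $j$. Then, for every $a\in(0,1)$, there is an index $j$ such that*
$$\mathbb P_{tX_j,1}\big[|I_j|\ge t\big]\ge1-2\alpha-o(1),\qquad t=a\sqrt{2\log(p/n)/n}.$$

This applies to basis pursuit on any such design where it recovers one-sparse vectors. The longer intervals then occur already in a correct linear model with one active variable.

### 4.2 Optimality among all intervals

We compare with procedures which are no longer than the de-sparsified Lasso intervals and are valid in the sparse linear model. The following weaker requirements suffice.

**(C1)** For all $j$ and $Y$, $\ |I_j|\le2z_n\tau_j\|Y\|_n$, where $z_n\to z$.

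**(C2)** For every fixed $\mu\in\mathbb R$, with $\beta^{(j)}=\mu\Theta_j/\|\mathbf X\Theta_j\|_2$,
$$\min_j\ \mathbb P_{\mathbf X\beta^{(j)},1}\big[\beta^{(j)}_j\in I_j\big]\ge1-\alpha-o(1).$$

Since $\hat\sigma\le\|Y\|_n$, condition (C1) follows from $|I_j|\le|\mathrm{CI}_j|$. Condition (C2) follows from asymptotic validity, uniformly over coordinates and over $s_X$-sparse coefficient vectors.

**Theorem 3.** *Assume (B1) and (B2). All intervals satisfying (C1) and (C2) have*
$$\inf_{f\in\mathbb R^n,\ \sigma>0}\ \ \sup_{\beta:\ \mathbf X\beta=f}\ \ \min_j\ \mathbb P_{f,\sigma}[\beta_j\in I_j]\ \le\ c(z,\kappa)+o(1).$$

By Theorem 2, the de-sparsified Lasso with $D\to\infty$ attains this bound.

## 5 Some numerical values

Table 1 evaluates $c(z,\kappa)$ at $\kappa=\sqrt{\pi/2}$, which corresponds to $\Sigma=I$ and is the least favourable value. A close approximation is $\Phi(\sqrt{z^2-\pi/2})$. Replacing 1.96 by 2.07 restores worst-case coverage 95% for all designs of Section 4, in the limit with $D\to\infty$.

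| nominal level | $z$ | $c(z,\sqrt{\pi/2})$ | critical value restoring the level |
|---|---|---|---|
| 0.90 | 1.645 | 0.857 | 1.80 |
| 0.95 | 1.960 | 0.934 | 2.07 |
| 0.99 | 2.576 | 0.988 | 2.65 |

*Table 1: Limiting worst-case coverage. The last column is rounded up.*

At level 95%, the minimum of $H$ is attained near $t=0.82$. Such values occur in ordinary examples. Consider models (M1) and (M2) of Bühlmann and van de Geer (2015), where $\sigma=1$ and $\kappa\to\sqrt{\pi/2}$. By the usual oracle inequality for the square root Lasso, Remark 1 applies with $\beta^0$ the population projection. Hence $\rho^2$ tends to the variance of the nonlinear part of the regression function, which is 33.7 for (M1) and 0.736 for (M2). For (M2) this gives $t=0.86$ and $H(t)=0.934$, practically the worst case.

Those authors also noted that the interval lengths differed between the two models, although the design law and $\sigma$ were the same. Theorem 1 offers an explanation. For $n=200$, the length $2z\omega/\sqrt n$ is 1.63 for (M1) and 0.37 for (M2), while $2z\sigma/\sqrt n=0.28$. They report about 1.69 and 0.41. The comparison is only indicative, since they had $p/n=5$ and tuned the procedure differently.

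## 6 Discussion

Table 2 summarizes the limits for the designs of Section 4 when $\eta\to0$ and $\rho/\sigma\to t$.

| target | $t=0$ | $t>0$ |
|---|---|---|
| sparse solution, average over coordinates | $1-\alpha$ | $1-\alpha$ |
| sparse solution, worst coordinate | $1-\alpha$ for $\beta^0$ as in Remark 1 | $0$ |
| best solution, worst coordinate | $1-\alpha$ | $H(t)\ge c(z,\kappa)$ |

*Table 2: Limiting coverage of the de-sparsified Lasso intervals.*

A fixed design linear model of rank $n$ is always correct, but this does not give nominal coverage, even if the parameter is chosen in the most favourable way. The loss is small because $\hat\sigma$ estimates $\omega$ and not $\sigma$. Substituting the true noise level would keep the bias and remove the widening that offsets it.

The positive statement should not be over-interpreted. Under lack of fit, $\beta^*$ is dense and may depend on $\sigma$ and on the tuning parameters. An interval excluding zero then does not show that the variable enters the regression function.

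Our results assume Gaussian errors, and the constant $\kappa$ is specific to Gaussian designs with $p/n\to\infty$. For constant $D$, the worst case over all $f$ is determined only up to the term $CD^{-2/3}$.

## 7 Proofs

The constant $C$ may change from line to line. We denote by $P_S$ the orthogonal projection onto the span of $\{X_k:k\in S\}$, and $P_S^\perp=I-P_S$. We use the Gaussian Poincaré inequality $\operatorname{Var}F(Y)\le\sigma^2\,\mathbb E\|\nabla F(Y)\|_2^2$ for weakly differentiable $F$.

### 7.1 Proof of Theorem 1

By (A1), $m\ge1$ and $m\log p\le n$. Since $\log(p)/n\le\eta_0^2$, we may assume $n\ge16$, and then $m\le n/2$.

#### 7.1.1 Preliminary results

Let $d(y)=\min_{|S|\le m}\|P_S^\perp y\|_2$ and $\mathcal U=\{y:d(y)>0\}$. The complement of $\mathcal U$ is a finite union of subspaces of codimension at least $n/2$. The first argument below is a standard sparse eigenvalue bound; compare Bickel et al. (2009).

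**Lemma 1.** *Under (A1), $\hat s\le m$ for every response $y$, and $\hat\beta$ is unique on $\mathcal U$. Moreover, $\operatorname{Var}(\log\hat\sigma)\le C/n$ for all $(f,\sigma)$.*

*Proof.* Let $R=y-\mathbf X\hat\beta$. The KKT conditions provide a vector $v$ with $\|v\|_n\le1$ and $\mathbf X^Tv/n\in\lambda\,\partial\|\hat\beta\|_1$. If $R\ne0$, then $v=R/\hat\sigma$. The support of $\hat\beta$ lies in $E=\{k:|X_k^Tv|/n=\lambda\}$. Every $J\subseteq E$ with $|J|\le2m$ satisfies
$$\lambda^2|J|=\|\mathbf X_J^Tv/n\|_2^2\le L^2 .$$
Hence $E$ has no subset of size $m+1$, and $\hat s\le|E|\le m$.

For $y\in\mathcal U$ it follows that $R\neq0$. The residuals $R,R'$ of two minimizers give equality in the triangle inequality, so they are positive multiples of each other. They thus have the same $v$ and $E$. As $P_E^\perp R=P_E^\perp y=P_E^\perp R'\ne0$, we get $R=R'$. Uniqueness follows because $\mathbf X_E$ is injective. Being unique and locally bounded, the minimizer is continuous on $\mathcal U$.

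Let $S$ be the support of $\hat\beta$ and $\zeta$ its sign vector. From $\mathbf X_S^TR=n\lambda\hat\sigma\zeta$ we obtain
$$n\hat\sigma^2=\|P_S^\perp y\|_2^2+\hat\sigma^2\,n^2\lambda^2\zeta^T(\mathbf X_S^T\mathbf X_S)^{-1}\zeta .$$
Therefore $\log\hat\sigma(y)=\log\|P_S^\perp y\|_2+c_{S,\zeta}$, where $c_{S,\zeta}$ does not depend on $y$. So on $\mathcal U$, $\log\hat\sigma$ is a continuous selection from finitely many smooth functions, each with gradient norm at most $1/d(y)$. It is thus locally Lipschitz, with the same gradient bound almost everywhere.

Almost every line parallel to a coordinate axis avoids $\mathcal U^c$, so $\log\hat\sigma$ is locally absolutely continuous on such lines. Once $\mathbb E\,d(Y)^{-2}$ is shown to be finite, the Poincaré inequality applies to the truncations of $\log\hat\sigma$, and Fatou's lemma gives
$$\operatorname{Var}(\log\hat\sigma)\le\sigma^2\,\mathbb E\,d(Y)^{-2}.$$

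For $|S|=m$, the variable $\|P_S^\perp Y\|_2^2/\sigma^2$ is stochastically at least $\chi^2_{n-m}$. With $a=\lfloor n/8\rfloor\geq n/16$,
$$\mathbb E(\chi^2_{n-m})^{-a}=\prod_{i=1}^a(n-m-2i)^{-1}\le(4/n)^a .$$
Jensen's inequality and summation over $S$ give $\sigma^2\,\mathbb E\,d(Y)^{-2}\le4p^{m/a}/n\le C/n$. $\square$

**Lemma 2.** *Assume (A1). For $y,y'\in\mathcal U$, let $h=\hat\beta(y)-\hat\beta(y')$ have support $J$. Then*
$$\|h\|_1\le L\sqrt{|J|/n}\,\|\mathbf Xh\|_2,\qquad \|\mathbf Xh\|_2\le\|P_J(y-y')\|_2+C\sqrt n\,|\hat\sigma(y)-\hat\sigma(y')| .$$

*Proof.* The first bound follows from $|J|\le2m$ and (A1). For the second, let primes refer to $y'$. Write $\mathbf X^TR=n\lambda\hat\sigma\zeta$ with $\zeta\in\partial\|\hat\beta\|_1$. Monotonicity of the subdifferential gives $h^T(\zeta-\zeta')\ge0$, so
$$h^T\mathbf X^T(R-R')\ge-n\lambda|\hat\sigma-\hat\sigma'|\,\|h\|_1 .$$
Inserting $R-R'=y-y'-\mathbf Xh$ yields
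$$\|\mathbf Xh\|_2^2\le\|\mathbf Xh\|_2\|P_J(y-y')\|_2+n\lambda|\hat\sigma-\hat\sigma'|\,\|h\|_1 .$$
Now apply the first bound and $\lambda^2|J|\le2L^2$. $\square$

#### 7.1.2 Proof

We regard $G$ as a subset of $\mathcal U$ and put $k=\lfloor\eta^2n/\log p\rfloor\ge1$. By Lemma 1, $\mathbb P[G^c]\le\eta+C/n\le C\eta$, which is at most $1/2$ for small $\eta_0$. Since $|e^x-1|\le2|x|$ for $|x|\le1$, the lemma also gives
$$\mathbb E[(\hat\sigma-\bar\sigma)^2\mid G]\le C\bar\sigma^2/n.\tag{2}$$

*Fitted values.* Let $Y'=f+\xi'$ be an independent copy of $Y$, and let $h=\hat\beta(Y)-\hat\beta(Y')$. If $Y,Y'\in G$, then $|J|\le2k$. The usual maximal inequality for $\chi^2$ variables gives
$$\mathbb E\max_{|J|\le2k}\|P_J(\xi-\xi')\|_2^2\le C\sigma^2k\log p .$$
By Lemma 2 and (2),
$$\mathbb E\big[\|\mathbf X(\hat\beta-\bar\beta)\|_n^2\mid G\big]=\tfrac12\mathbb E\big[\|\mathbf Xh\|_n^2\mid Y,Y'\in G\big]\le C\eta^2(\sigma^2+\bar\sigma^2).\tag{3}$$

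*Noise level.* The residual is $R=r+\xi-\mathbf X(\hat\beta-\bar\beta)$. The variable $\|r+\xi\|_n^2$ has mean $\omega^2$ and variance at most $4\omega^4/n$. Hence $\mathbb E(\|r+\xi\|_n-\omega)^2\le4\omega^2/n$, and (3) gives
$$\mathbb E[(\hat\sigma-\omega)^2\mid G]\le C\eta^2(\omega^2+\bar\sigma^2).\tag{4}$$
By (2) and (4), $|\bar\sigma-\omega|\le C\eta(\omega+\bar\sigma)$. For small $\eta_0$ this implies
$$\bar\sigma\le2\omega.\tag{5}$$
Then (4) is the claim for $\Delta_0$.

*Coordinates.* Define $w\in\mathbb R^p$ by $w_j=0$ and $w_l=M_j^TX_l$ for $l\ne j$. Then
$$\hat b_j-\bar b_j-M_j^T\xi=-w^T(\hat\beta-\bar\beta).$$
By (A2), $\|w\|_\infty\le L\tau_j\sqrt{\log p}$. Lemma 2 therefore shows that, with $\ell=C\eta\tau_j$,
$$|w^T\hat\beta(y)-w^T\hat\beta(y')|\le\ell\big(\|y-y'\|_2+\sqrt n\,|\hat\sigma(y)-\hat\sigma(y')|\big)\qquad(y,y'\in G).$$
Define
$$F(y)=\inf_{y'\in G}\Big\{w^T\hat\beta(y')+\ell\|y-y'\|_2+\ell\sqrt n\,|\hat\sigma(y')-\bar\sigma|\Big\}.$$
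For $y\in G$, the preceding inequality and the choice $y'=y$ give
$$|F(y)-w^T\hat\beta(y)|\le\ell\sqrt n\,|\hat\sigma(y)-\bar\sigma| .$$
In particular, $F$ is finite and $\ell$-Lipschitz on $\mathbb R^n$. The Poincaré inequality, (2) and (5) now yield
$$\operatorname{Var}(w^T\hat\beta\mid G)\le C\ell^2(\sigma^2+\bar\sigma^2)\le C\eta^2\omega^2\tau_j^2 .$$
This is the claim for $\Delta_j$. $\square$

We record two consequences. By (3), (5) and $\|h\|_2\le L\|\mathbf Xh\|_n$,
$$\mathbb E\big[\|\mathbf X(\hat\beta-\bar\beta)\|_n^2\mid G\big]+\sum_{j=1}^p\operatorname{Var}(\hat\beta_j\mid G)\le C\eta^2\omega^2.\tag{6}$$
Next, $r=\mathbb E[R-\xi\mid G]$. On $G$ we have $\|\mathbf X^TR\|_\infty/n\le\lambda\hat\sigma\le e\lambda\bar\sigma$. Also $|\mathbb E[X_j^T\xi\mid G]|\le L\sigma\sqrt{2n}$. Hence
$$\|\mathbf X^Tr\|_\infty/n\le C\lambda\omega.\tag{7}$$

### 7.2 Proof of Theorem 2

#### 7.2.1 Preliminary results

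Let $\Lambda(u)=\sum_{j=1}^p\tau_j|X_j^Tu|$ for $u\in\mathbb R^n$.

**Lemma 3.** *Assume (B1) and (B2). On a set of designs with probability tending to one, (A1) and (A2) hold with $L$ depending only on $K$ and $D_X$. On this set, uniformly in $j$ and $u$:*

**(D1)** *The quantities $\|X_j\|_n$, $\ n\tau_j^2/\Theta_{jj}$ and $\|\mathbf X\Theta_j\|_n^2/\Theta_{jj}$ tend to one, and*
$$|M_j^Tu-\Theta_j^T\mathbf X^Tu/n|\le Cs_X\lambda_X\|\mathbf X^Tu\|_\infty/n .$$

**(D2)** *$\|\mathbf X\Theta\mathbf X^T/p-I\|_{\rm op}\to0$ and $\|\mathbf X\|_{\rm op}\le C\sqrt p$.*

**(D3)** *$\Lambda(u)=(1+o(1))\,p\|u\|_n/\kappa$.*

**(D4)** *For $\|u\|_2=1$, the empirical distribution of $\Theta_j^T\mathbf X^Tu/\sqrt{\Theta_{jj}}$, $j=1,\dots,p$, converges weakly to $\mathcal N(0,1)$.*

*Proof.* The singular values of an $a\times b$ standard Gaussian matrix with $a\ge b$ lie within $\sqrt b+t$ of $\sqrt a$, with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Applied to the transpose of $\mathbf X\Sigma^{-1/2}$, this gives (D2). Apply it also to $\mathbf X_J\Sigma_{JJ}^{-1/2}$ with $|J|=2m$ and $t=\sqrt n/4$. There are at most $\exp(2L^2n/D^2)$ such sets. Hence (A1) holds for any constant $L\ge2\sqrt K$, provided that $D\ge10L$.

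Let $\hat\Sigma=\mathbf X^T\mathbf X/n$. By Bernstein's inequality, with probability tending to one, all entries of $\hat\Sigma-\Sigma$, $\hat\Sigma\Theta-I$ and $\Theta\hat\Sigma\Theta-\Theta$ are at most $C\sqrt{\log(p)/n}$ in absolute value. Since $s_X\lambda_X\to0$, the compatibility condition then holds uniformly over sets of size at most $s_X$. Write $Z_j^0=\mathbf X\Theta_j/\Theta_{jj}=X_j-\mathbf X_{-j}\gamma_j^0$. The Lasso oracle inequality (Bühlmann and van de Geer, 2011, Theorem 6.1) gives, for all $j$,
$$\|Z_j-Z_j^0\|_n^2+\lambda_X\|\hat\gamma_j-\gamma_j^0\|_1\le Cs_X\lambda_X^2 .$$
Thus $\|Z_j\|_n^2$ and $Z_j^TX_j/n$ both equal $1/\Theta_{jj}+O(\sqrt{s_X}\lambda_X)$. The nodewise KKT conditions now give (A2). Further, $M_j=\mathbf X\hat\Theta_j/n$, where $\hat\Theta_j$ has entries $(1,-\hat\gamma_j)$ divided by $Z_j^TX_j/n$. Since $\|\Theta_j\|_1\le K\sqrt{s_X}$, we get $\|\hat\Theta_j-\Theta_j\|_1\le Cs_X\lambda_X$. This proves (D1).

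Finally, let $V$ be an $n\times p$ matrix with i.i.d. $\mathcal N_p(0,\Gamma)$ rows, where $\Gamma_{jj}=1$ and $\|\Gamma\|_{\rm op}\le K$. For a 1-Lipschitz function $\varphi$ and numbers $|a_j|\le K$, put
$$A(u)=p^{-1}\sum_ja_j\{\varphi(V_j^Tu)-\mathbb E\varphi(N)\}.$$
For a fixed unit vector $u$, this is a centered $C/\sqrt p$-Lipschitz function of a standard Gaussian vector. So $\mathbb P[|A(u)|>t]\le2e^{-pt^2/C}$. With probability tending to one, $\|V\|_{\rm op}\le C\sqrt p$, and then $A$ is $C$-Lipschitz in $u$. A $t$-net of the sphere with at most $(3/t)^n$ points, together with $p/n\to\infty$, gives $\sup_{\|u\|_2=1}|A(u)|=o_P(1)$.

For (D3), take $V=\mathbf X$, $\varphi=|\cdot|$ and $a_j=\sqrt{\Theta_{jj}}$, and use (D1). For (D4), take $V_j=\mathbf X\Theta_j/\sqrt{\Theta_{jj}}$, $a_j=1$, and a countable convergence-determining family of bounded Lipschitz functions. $\square$

We take $D_0$ so large that also $L/D_0\le\eta_0$. The compact convex set $\{\mathbf X\delta:|\delta_j|\le\tau_j\text{ for all }j\}$ has support function $\Lambda$. By (D3), uniformly in $v\in\mathbb R^n$,
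$$\min_{\delta:\ \mathbf X\delta=v}\ \max_j\frac{|\delta_j|}{\tau_j}=\sup_{u\ne0}\frac{u^Tv}{\Lambda(u)}=(1+o(1))\,\kappa\,\frac np\,\|v\|_n.\tag{8}$$

#### 7.2.2 Proof

*Distance to the solutions.* By (7), (D1) and (B2),
$$M_j^Tr=\Theta_j^T\mathbf X^Tr/n+o(\omega/\sqrt n)\quad\text{uniformly in }j.\tag{9}$$
Since $\mathbf X\bar b-f=\mathbf XMr-r$, it follows from (D2) that
$$\big\|(n/p)(\mathbf X\bar b-f)-r\big\|_n=o(\omega).\tag{10}$$
By (8), every solution $\beta$ therefore satisfies
$$\max_j|\beta_j-\bar b_j|/\tau_j\ge\kappa\rho-o(\omega).\tag{11}$$

Now let $\delta_j=\kappa\rho\tau_j\operatorname{sign}(X_j^Tr)$ and $v=(n/p)\mathbf X\delta$. By (8), $\|v\|_n\le(1+o(1))\rho$. By (D3),
$$v^Tr/n=\kappa\rho\Lambda(r)/p=(1+o(1))\rho^2 .$$
Hence $\|v-r\|_n=o(\omega)$, and (10) gives $(n/p)\|\mathbf X(\bar b-\delta)-f\|_n=o(\omega)$. By (8), changing the coordinates of $\bar b-\delta$ by $o(\omega\tau_j)$ produces an exact solution. This is $\beta^*$.

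*Coverage.* Let $\Psi(x,y)=\mathbb P[|\sigma N+x|\le y\omega]$. By Theorem 1 and Chebyshev's inequality, for each $j$ we have $\max(|\Delta_0|,|\Delta_j|)\le\eta^{2/3}$ outside an event of probability $C\eta^{2/3}$. For non-random $\beta_j$, put $x_j=|\beta_j-\bar b_j|/\tau_j$. With $\epsilon=C\eta^{2/3}$ we obtain
$$\Psi(x_j,z-\epsilon)-\epsilon\le\mathbb P[\beta_j\in\mathrm{CI}_j]\le\Psi(x_j,z+\epsilon)+\epsilon.\tag{12}$$

The function $\Psi$ decreases in $x\ge0$, and a change of $o(\omega)$ in $x$ can be absorbed by a change of $o(1)$ in $y$. Moreover, $y\mapsto\Psi(\kappa\rho,y)$ is Lipschitz on $[4/3,\infty)$ with an absolute constant. Indeed, $\kappa\rho/\omega\le\sqrt{\pi/2}<4/3$, and any normal density is at most $1/g$ at distance $g$ from its mean.

We may assume $\epsilon\le1/12$, since otherwise the claimed bounds are trivial. As $\Psi(\kappa\rho,z)=H(\rho/\sigma)$, applying (12) to $\beta^*$ proves statement 2 and the lower bound in statement 1. The upper bound follows from (11) and (12).

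*Worst case.* The lower bound in statement 3 is statement 1 with $\eta=L/D$. For the upper bound, let $t$ minimize $H$; these minimizers are bounded in $n$. Fix a vector $u_0$ with $\|u_0\|_n=1$, not depending on $\mathbf X$. We may restrict to designs with $\|\mathbf X^Tu_0\|_\infty\le2\sqrt{n\log p}$.

Take $f=tu_0$ and $\sigma=1$. Then $\|Y\|_n^2=1+t^2+o_P(1)$, and with probability tending to one,
$$\|\mathbf X^TY\|_\infty/n\le2(t+1)\sqrt{\log(p)/n}<\lambda\|Y\|_n .$$
On this event $\hat\beta=0$ and $\hat\sigma=\|Y\|_n$. So some $\eta\to0$ is admissible, and Theorem 1 gives $\rho=t+o(1)$. Statement 1 yields $\operatorname{cov}(f,1)=c(z,\kappa)+o(1)$. $\square$

### 7.3 Proof of Corollary 1

As $t\to0$, we have $H(t)=1-\alpha+z\Phi'(z)(1-\kappa^2)t^2+o(t^2)$. This settles the case $\kappa>1$.

Since $H$ decreases in $\kappa$, it remains to treat $\kappa=1$. With $s=t/\sqrt{1+t^2}$,
$$H=\Phi\Big(\frac{z-s}{\sqrt{1-s^2}}\Big)+\Phi\Big(\frac{z+s}{\sqrt{1-s^2}}\Big)-1 .$$
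The derivative in $s$ has the sign of $(1+zs)e^{-2zs/(1-s^2)}-(1-zs)$. This is positive if $zs\ge1$. Otherwise it is non-negative if and only if $\operatorname{artanh}(zs)\ge zs/(1-s^2)$. The latter follows by comparing power series, because $z^{2i}\ge3^i\ge2i+1$. Thus $H$ is minimal at $t=0$. $\square$

### 7.4 Proof of Proposition 1

Since $\hat s\le m$, at most $2m=o(p)$ indices have $\mathbb P[\hat\beta_j\ne0\mid G]>1/2$. All other indices satisfy $\bar\beta_j^2\le2\operatorname{Var}(\hat\beta_j\mid G)$. By (6) and (D1), the sum of $\bar\beta_j^2/(\sigma\tau_j)^2$ over the latter is $O(n)=o(p)$.

Together with (1), (9) and (D4), this shows that the empirical distribution of $(\bar b_j-\beta_j)/(\sigma\tau_j)$ converges weakly to $\mathcal N(0,t^2)$. The first claim follows from (12).

For an independent copy $N'$ of $N$,
$$\mathbb E\,Q_t(N)=\mathbb P\big[|N'+tN|\le z\sqrt{1+t^2}\big]=1-\alpha .$$
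The last claim holds because $Q_t(x)\to0$ as $|x|\to\infty$ when $t>0$. $\square$

### 7.5 Proof of Proposition 2

Fix $\nu\in(a,1)$ and let $\sigma^2=1-\nu^2$. Under $f\sim\mathcal N_n(0,\nu^2I)$, there is an index $j$ for which $\{\beta_j(f)\ne0\}$ has probability at most $n/p$. By the Neyman–Pearson lemma, its probability under $f\sim\mathcal N_n(tX_j,\nu^2I)$ is at most
$$\Phi\big(\Phi^{-1}(n/p)+t\|X_j\|_2/\nu\big)=o(1).$$
Averaging $\mathbb P_{f,\sigma}$ over the second law gives $\mathbb P_{tX_j,1}$. Hence $\mathbb P_{tX_j,1}[0\in I_j]\ge1-\alpha-o(1)$. By assumption also $\mathbb P_{tX_j,1}[t\in I_j]\ge1-\alpha$, and the claim follows. $\square$

### 7.6 Proof of Theorem 3

Let $u_j=\mathbf X\Theta_j/\|\mathbf X\Theta_j\|_2$. We first show that (C1) and (C2) determine the intervals at $f=0$. This is a version of the uniqueness of locally minimax estimators (Hájek, 1972), which we prove by the method of Blyth (1951).

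**Lemma 4.** *For every $a>0$,*
$$\max_j\ \mathbb P_{0,1}\big[I_j/\tau_j\not\subseteq[u_j^TY-z-a,\ u_j^TY+z+a]\big]\to0 .$$

*Proof.* Take any sequence $j=j_n$. Let $U_n=u_j^TY$, and let $T_n$ be the midpoint of $I_j/\tau_j$. By (C1), it suffices to show that $T_n-U_n\to0$ in $\mathbb P_{0,1}$-probability.

The model in (C2) has mean $\mu u_j$ and likelihood ratio $e^{\mu U_n-\mu^2/2}$ with respect to $\mathbb P_{0,1}$. In this model $\|Y\|_n\to1$ in probability, and $\beta_j^{(j)}/\tau_j\to\mu$ by (D1). So (C1) and (C2) give, for every $\delta>0$,
$$\liminf\ \mathbb E_{0,1}\big[e^{\mu U_n-\mu^2/2}\,1\{|T_n-\mu|\le z+\delta\}\big]\ge1-\alpha .$$
Let $(U,T)$ be a weak limit point of $(U_n,T_n)$ in $\mathbb R\times[-\infty,\infty]$. By uniform integrability and the portmanteau theorem, and then letting $\delta\downarrow0$,
$$\mathbb E\big[e^{\mu U-\mu^2/2}\,1\{|T-\mu|\le z\}\big]\ge1-\alpha\quad\text{for all }\mu .$$

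For $0<q<1$, integrate over $\mu\sim\mathcal N(0,q/(1-q))$. With $\psi_q(x)=\mathbb P[|\sqrt qN-x|\le z]$, we get
$$\mathbb E\big[\sqrt{1-q}\,e^{qU^2/2}\,\psi_q(T-qU)\big]\ge1-\alpha .$$
The weight $\sqrt{1-q}\,e^{qU^2/2}$ has mean one and is at least $\sqrt{1-q}$. As $\psi_q$ is maximal at zero,
$$\sqrt{1-q}\ \mathbb E[\psi_q(0)-\psi_q(T-qU)]\le\psi_q(0)-(1-\alpha)=O(1-q).$$
Letting $q\uparrow1$ gives $\mathbb E[\psi_1(0)-\psi_1(T-U)]=0$. Hence $T=U$ almost surely. $\square$

Suppose now that the theorem fails. Along a subsequence, $\kappa\to\kappa_0>0$ and the left-hand side in the theorem exceeds a constant $c'>c(z,\kappa_0)$. Since $z\sqrt{1+t^2}-\kappa_0t\ge\sqrt{z^2-\kappa_0^2}$ and $z\ge3/2$,
$$c'>\Phi\big(\sqrt{z^2-\pi/2}\big)-\Phi(-z)>0.7 .$$
By continuity, we can fix $\sigma,\nu>0$ with $\sigma^2+\nu^2=1$, and $a\in(0,1)$, such that
$$\mathbb P\big[|\sigma N+(1-a)\kappa_0\nu|\le z+a\big]+a<c'.\tag{13}$$
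For each $f$, choose a solution $\beta(f)$ with $\min_j\mathbb P_{f,\sigma}[\beta_j(f)\in I_j]>c'$, and put $\theta_j(f)=\beta_j(f)/\tau_j$. This choice need not be measurable. We draw $f\sim\mathcal N_n(0,\nu^2I)$, so that the marginal law of $Y$ is $\mathbb P_{0,1}$.

*Typical coordinates.* Call $j$ *exceptional* for $f$ if the event in Lemma 4 has $\mathbb P_{f,\sigma}$-probability larger than $a$. By Markov's inequality, the probability that $j$ is exceptional tends to zero, uniformly in $j$. If $j$ is not exceptional, then
$$\mathbb P\big[|\sigma N+u_j^Tf-\theta_j(f)|\le z+a\big]>c'-a ,$$
where $f$ is held fixed. By (13), this implies
$$|u_j^Tf-\theta_j(f)|\le(1-a)\kappa_0\nu.\tag{14}$$

*Exceptional coordinates.* We must exclude that a few very large coordinates make up for the others. Let $\mathcal B=\{f:\|f\|_n\le2\}$. If $f,f'\in\mathcal B$ and $\|f-f'\|_2\le\sigma/5$, the total variation distance between $\mathbb P_{f,\sigma}$ and $\mathbb P_{f',\sigma}$ is at most $0.1$. With $\mathbb P_{f,\sigma}$-probability at least $0.3-o(1)$, the interval $I_j$ therefore contains both $\beta_j(f)$ and $\beta_j(f')$, and $\|Y\|_n\le4$. By (C1), $|\theta_j(f)-\theta_j(f')|\le9z$ for large $n$. Subdividing line segments, we find a constant $C_1$ with
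$$|\theta_j(f)-\theta_j(f')|\le C_1(1+\|f-f'\|_2)\qquad(f,f'\in\mathcal B).$$

The function $F_j(f)=\inf_{f'\in\mathcal B}\{\theta_j(f')+C_1\|f-f'\|_2\}$ is thus $C_1$-Lipschitz on $\mathbb R^n$, and $|F_j-\theta_j|\le C_1$ on $\mathcal B$. Its variance is bounded by the Poincaré inequality. By (14), $|F_j(f)|\le C$ with probability at least $1/2$. Hence $\max_j\mathbb E F_j(f)^2\le C$.

Let
$$B(f)=\sum_{j\text{ exceptional}}\big(|u_j^Tf|+|F_j(f)|+C_1\big)\,\tau_j|X_j^Tf| .$$
The variables $u_j^Tf$ and $\tau_jX_j^Tf$ are centered Gaussian with bounded variances. Hölder's inequality gives
$$\mathbb EB(f)\le C\sum_j\mathbb P[j\text{ exceptional}]^{1/4}=o(p).$$

*Contradiction.* For $f\in\mathcal B$, the equation $\mathbf X\beta(f)=f$ and (14) imply
$$\sum_j\tau_j(u_j^Tf)(X_j^Tf)-\|f\|_2^2=\sum_j\big(u_j^Tf-\theta_j(f)\big)\tau_jX_j^Tf\le(1-a)\kappa_0\nu\,\Lambda(f)+B(f).$$
By (D3), the right-hand side is $(1-a)\nu^2p+o_P(p)$.

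On the left, (D1) gives $\tau_ju_j=(1+o(1))\mathbf X\Theta_j/n$ uniformly in $j$, and the summands have bounded first absolute moments. Also $\|f\|_2^2=O_P(n)=o_P(p)$. By (D2), the left-hand side equals
$$f^T\mathbf X\Theta\mathbf X^Tf/n+o_P(p)=\nu^2p+o_P(p).$$
Since $f\in\mathcal B$ with probability tending to one, this is a contradiction. $\square$
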